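# Subtwisted costs and exotic spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subtwist condition, a criterion for uniqueness in optimal transportation, forces a closed source manifold to be a topological sphere. We show that it also constrains the smooth structure.

Let $X$ be a homotopy sphere of dimension $n\ge7$, and let $2\le m\le n+1$. If $n\ge\max(3m+2,4m-3)$, then $X$ carries a $C^1$ subtwisted cost with some $m$-dimensional target if and only if $X$ lies in the Gromoll group $\Gamma_{m-1}$. Among smooth costs that are also subtwisted to first order at one target point, this equivalence holds without the extra bound on $n$, and $m\ge n-2$ forces $X$ to be standard. For arbitrary $C^1$ costs, the largest possible target dimension is $n+1$ for the standard sphere, but exactly three for the Milnor sphere of any dimension $4l-1\ge7$. From dimension $15$ on, the closed connected targets of the Milnor sphere are exactly those that embed in $\mathbf R^3$.

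## 1. Introduction

A non-zero linear function on $\mathbf R^{n+1}$ has exactly two critical points on the unit sphere $S^n$. For the cost $c(x,y)=|x-y|^2$ on $S^n\times\mathbf R^{n+1}$, the same is therefore true of every difference

$$x\longmapsto c(x,y_1)-c(x,y_2),\qquad y_1\ne y_2. \tag{1}$$

A cost $c\in C^1(X\times Y)$ on a product of smooth manifolds is called *subtwisted* if the critical points of each function (1) consist of at most one global maximum and at most one global minimum. We call $Y$ a *target* for $X$ when such a cost exists.

The condition comes from Kantorovich's problem of minimizing $\int c\,d\gamma$ among measures with prescribed marginals. It was introduced by Chiappori, McCann and Nesheim [3], following work of Gangbo and McCann [5] on convex surfaces. In the formulation of Ahmad, Kim and McCann [1, Theorem 4.1], a subtwisted cost on a product of closed manifolds has a unique minimizer whenever the first marginal is absolutely continuous. This minimizer lies on a numbered limb system with at most two limbs.

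As those authors point out, a closed manifold with a non-trivial target must be a topological sphere. This is Reeb's theorem, in its version for degenerate critical points [11]. Later work sought uniqueness by other means, and McCann and Rifford [10] constructed costs with unique minimizers on manifolds of arbitrary topology. We ask instead *which* spheres satisfy the original condition. Do the exotic ones, and with which targets?

The answer involves a filtration of the group $\Theta_n$ of oriented homotopy $n$-spheres, where $n\ge7$. By theorems of Smale and Cerf, $\Theta_n$ is the group of components of the compactly supported diffeomorphism group $\mathrm{Diff}_c(\mathbf R^{n-1})$. Gromoll [7] singled out the classes represented by diffeomorphisms that preserve $j-1$ of the coordinates:

$$\Gamma_j=\mathrm{image}\big(\pi_{j-1}\mathrm{Diff}_c(\mathbf R^{n-j})\to\Theta_n\big),\qquad 1\le j\le n.$$

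The theorems of Cerf [2] and Hatcher [8] identify the two ends of this filtration:

$$\Theta_n=\Gamma_1=\Gamma_2\supset\Gamma_3\supset\dots\supset\Gamma_{n-3}=\dots=\Gamma_n=0. \tag{2}$$

Membership in $\Gamma_j$ does not depend on the orientation.

Our main result, Theorem 5.1, says that $\mathbf R^m$ is a target for every sphere in $\Gamma_{m-1}$. Conversely, a sphere with an $m$-dimensional target lies in $\Gamma_{m-1}$, provided either that $n\ge\max(3m+2,4m-3)$, or that the cost is smooth and satisfies an infinitesimal form of the subtwist condition at one point. For the Milnor sphere, which bounds a parallelizable manifold of signature $8$, the answer needs neither proviso: it has targets of dimension three and none of higher dimension.

The closest earlier work is topological. Weiss [15] defined the *Morse perfection* of $X$ as the largest $k$ for which there is a smooth family $(\eta_v)_{v\in S^k}$ of Morse functions with two critical points satisfying $\eta_{-v}=-\eta_v$. He proved that spheres in $\Gamma_k$ have Morse perfection at least $k-1$, and that Milnor spheres have Morse perfection $1$. Building on this and on work of Saeki [13], Wrazidlo [17] mapped each sphere in $\Gamma_m$ to $\mathbf R^m$ so that all non-zero linear functions pull back to Morse functions with two critical points.

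We take the idea of using odd families from Weiss. Two further ingredients are needed. First, the subtwist condition permits degenerate critical points, and Sections 2 and 3 show that these are worth exactly one extra dimension. Second, the family (1) is not linear in its parameters, so it must be straightened before the Gromoll filtration can be read off. Section 4 does this using Igusa's stability theorem. It also shows that Weiss's inequality is an equality in the stable range. That converse is in the spirit of Weiss and Williams [16], but we have not found it in the literature.

## 2. Subtwisted costs cut spheres into discs

Throughout, $X$ is a smooth homotopy sphere of dimension $n\ge7$ with an auxiliary Riemannian metric. Subtracting a function of $y$ does not affect the subtwist condition, so in this section we assume that each $c(\cdot,y)$ has mean zero. Each function (1) then has a positive maximum and a negative minimum. In particular, zero is a regular value.

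**Lemma 2.1 (Targets inject into $\mathbf R^{n+1}$).** *Every target for $X$ admits a continuous injection into $\mathbf R^{n+1}$, and so has dimension at most $n+1$.*

**Proof.** Fix $x_0\in X$. The map $y\mapsto(c(x_0,y),d_xc(x_0,y))\in\mathbf R\times T^*_{x_0}X$ is injective, because zero is a regular value of (1). Invariance of domain gives the bound. ∎

Let $\mathcal H$ be the space of $f\in C^\infty(X)$ for which zero is a regular value and both $\{f\ge0\}$ and $\{f\le0\}$ are diffeomorphic to the disc $D^n$. By the h-cobordism theorem, a compact contractible $n$-manifold with simply connected boundary is a disc. In particular, the closed complement of an embedded disc in $X$ is a disc. The defining functions of a given disc form a convex set, so $\mathcal H$ is weakly equivalent to the space of smoothly embedded $n$-discs in $X$.

A continuous map into $\mathcal H$ from a space with an involution is *odd* if it carries that involution to $f\mapsto-f$. We use the antipodal involution on spheres, and the exchange of factors on the complement $Y\times Y\setminus\Delta$ of the diagonal.

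**Lemma 2.2 (Costs give odd families).** *If $Y$ is a target for $X$, then every compact invariant subset of $Y\times Y\setminus\Delta$ admits an odd map to $\mathcal H$. In particular, there is an odd map $S^k\to\mathcal H$ whenever $S^k$ embeds in $Y$.*

**Proof.** Let $f$ be one of the functions (1), with critical points $p$ and $q$. Choose a smooth complete vector field on $X\setminus\{p,q\}$ along which $df$ is positive. Its flow identifies $X\setminus\{p,q\}$ with $f^{-1}(0)\times\mathbf R$. Hence $f^{-1}(0)$ is homotopy equivalent to $S^{n-1}$.

Now smooth the functions (1) by running the heat flow for a fixed short time. This operation is linear, and on the given compact set of parameters it changes the functions by a uniformly $C^1$-small amount. Zero therefore remains a regular value, and the homeomorphism type of the zero set is unchanged. By the van Kampen and Mayer–Vietoris theorems, both sides of the zero set are contractible. They are therefore discs.

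For the last assertion, an embedding $\iota:S^k\to Y$ gives the equivariant map $w\mapsto(\iota(w),\iota(-w))$. ∎

**Lemma 2.3 (Degeneracy is worth one parameter).** *For $1\le k\le n$, there is an odd map $S^k\to\mathcal H$ if and only if $X$ has Morse perfection at least $k-1$.*

**Proof.** Let $(f_w)$ be an odd family, which we may take to be smooth in $w$. The discs $D_w=\{f_w\ge0\}$ form a smooth bundle, which is trivial over the closed upper hemisphere. Choose a trivialization $e_w:D_w\to D^n$ there. By uniqueness of collars, we may arrange that $1-|e_w|^2=f_w$ near $\partial D_w$. For $v$ in the equator, put

$$\eta_v=1-|e_v|^2\ \text{ on }D_v,\qquad \eta_v=|e_{-v}|^2-1\ \text{ on }D_{-v}.$$

Both formulas equal $f_v$ near the common boundary. Thus $(\eta_v)$ is a smooth odd family of Morse functions with two critical points.

Conversely, subtracting the means from such a family gives an odd map $S^{k-1}\to\mathcal H$. Raising the level shrinks the discs $\{\eta_v\ge0\}$ to small neighbourhoods of the maxima, convex in normal coordinates. These deform to geodesic balls of a fixed small radius. Their centres give a null-homotopic map $S^{k-1}\to X$, so our map to $\mathcal H$ is null-homotopic. Extend it over the upper hemisphere of $S^k$, and then over the lower hemisphere by oddness. ∎

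## 3. Open books and the Gromoll filtration

We next treat families that depend linearly on their parameter. These have a simple geometric description.

**Definition 3.1 (Book).** A *book over $S^j$* is a smooth map $F:X\to\mathbf R^{j+1}$ such that zero is a regular value of $v\cdot F$ for every $v\ne0$. Its *binding* is $B=F^{-1}(0)$. Its *pages* are the sets $P_\theta=F^{-1}([0,\infty)\theta)$ for $\theta\in S^j$, and its *open pages* are the sets $P_\theta\setminus B$.

Equivalently, zero is a regular value of $F$, and $F/|F|$ is a submersion off $B$. The binding then has a neighbourhood $D^{j+1}_\epsilon\times B$ on which $F$ is the projection. The pages form a bundle over $S^j$ that is trivialized near their common boundary $B$.

We use the following description of the isomorphism $\pi_0\mathrm{Diff}_c(\mathbf R^{n-1})\cong\Theta_n$. Cut a manifold along an embedded copy of $\mathbf R^{n-1}$ and reglue by a compactly supported diffeomorphism. The result is the connected sum of the original manifold with the corresponding homotopy sphere.

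**Lemma 3.2 (Books with Euclidean pages).** *Let $1\le j\le n-1$. If $X$ has a book over $S^j$ whose open pages are diffeomorphic to $\mathbf R^{n-j}$, then $X\in\Gamma_j$.*

**Proof.** Let $P$ be a page. Since the bundle of pages is trivialized near the boundary, its structure group is $\mathrm{Diff}_c(P\setminus B)=\mathrm{Diff}_c(\mathbf R^{n-j})$. Choose a clutching function on $S^{j-1}$ that is the identity outside a small disc.

Then $X$ is obtained from the untwisted book $X_0=\partial(P\times D^{j+1})$ by cutting along $\mathbf R^{j-1}\times\mathbf R^{n-j}$ and regluing by a diffeomorphism that preserves the first $j-1$ coordinates. So $X=X_0\#\Sigma$ with $\Sigma\in\Gamma_j$. It follows that $X_0$ is a homotopy sphere. It bounds a contractible manifold, and is therefore standard. ∎

For the converse construction we need a function with one critical point on each page. A non-degenerate one would force the bundle of closed pages to be linear. A degenerate one always exists, as an infinite repetition in the manner of Mazur and Stallings shows.

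**Lemma 3.3 (One critical point in each fibre).** *Let $E\to S^j$ be a smooth bundle with fibre $\mathbf R^d$, $d\ge1$, and structure group $\mathrm{Diff}_c(\mathbf R^d)$, so that the fibre coordinate $z$ is defined outside a compact set. There is a smooth function $\rho:E\to(0,1]$ that equals $1$ on a smooth section, has no fibrewise critical points off that section, and equals $(1+|z|^2)^{-1/2}$ outside a compact set.*

**Proof.** Since $GL_d(\mathbf R)\subset\mathrm{Diff}(\mathbf R^d)$ is a homotopy equivalence, $E$ admits a vector bundle structure. Fix one, together with a norm $\|\cdot\|$. It need not be related to $z$.

After rescaling $z$, we may assume that $z$ is defined wherever $|z|\ge1$, and that this region misses the zero section. For $t\ge1$, let $E_t$ be the compact set $E\setminus\{|z|>t\}$. Choose $\epsilon\in(0,1)$ with $\epsilon E_2\subset E_1$.

Cutting off the Euler vector field gives a fibrewise diffeomorphism $\Psi$ that is multiplication by $\epsilon$ on $E_2$ and the identity outside some $E_a$, with $a>2$. Put $b=a-2$. Let $T$ be a fibrewise diffeomorphism that is the identity on $E_1$, is radial in $z$ elsewhere, and lowers $|z|$ by $b$ wherever $|z|\ge a$. Then $S=\Psi\circ T$ satisfies

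$$|z|\circ S=|z|-b\ \text{ where }|z|\ge a+b,\qquad S(E_a)\subset E_1,\qquad S(p)=\epsilon p\ \text{ on }E_1.$$

The iterates of $S$ thus shrink every compact set to the zero section. Consequently, for $p$ off the zero section, $S^{-N}p$ tends to infinity, locally uniformly in $p$. The quantity

$$\tau(p)=|z|(S^{-N}p)-Nb$$

is independent of $N$ once $N$ is large. The function $\tau$ is smooth off the zero section, has no fibrewise critical points, and equals $|z|$ outside $E_a$.

On $E_1$ we have $\tau(\epsilon p)=\tau(p)-b$. Near the zero section, therefore, $\tau=\alpha\log\|p\|+O(1)$ with $\alpha>0$, and the derivatives of $\tau$ of order $r$ are $O(\|p\|^{-r})$. Hence $\exp(-e^{-\tau})$ extends smoothly by zero.

Take $\rho=R\circ\tau$, where $R:\mathbf R\to(0,1)$ has negative derivative, equals $1-\exp(-e^{-t})$ for very negative $t$, and equals $(1+t^2)^{-1/2}$ for large $t$. ∎

**Theorem 3.4 (Linear families with two critical points).** *For $2\le m\le n+1$, the following are equivalent:*

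*(a) $X\in\Gamma_{m-1}$;*

*(b) there is a smooth map $F:X\to\mathbf R^m$ such that $v\cdot F$ has exactly two critical points for every $v\ne0$.*

**Proof.** Assume (a). If $m=n+1$, then $X=S^n$, and the inclusion satisfies (b). Otherwise put $d=n-m+1$, and write points of $S^n$ as $(x',x'')\in\mathbf R^m\times\mathbf R^d$. The coordinates $\theta=x'/|x'|$ and $z=x''/|x'|$ identify $\{x'\ne0\}$ with $S^{m-1}\times\mathbf R^d$, and $|x'|=(1+|z|^2)^{-1/2}$.

By (a), we obtain $X$ from $S^n$ by replacing this product with a bundle $\theta:E\to S^{m-1}$ with structure group $\mathrm{Diff}_c(\mathbf R^d)$. Take $\rho$ from Lemma 3.3 and set $F=\rho\theta$ on $E$. This equals $x'$ near $\{x'=0\}$, so it extends smoothly to $X$.

Off the section where $\rho=1$, the map $F$ is a submersion. On that section $d\rho=0$, so the image of $dF$ is $\theta^\perp$. Thus $v\cdot F$ is critical exactly at the two points of the section lying over $\pm v/|v|$.

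Now assume (b). After subtracting its mean, $F$ is a book. If $m=n+1$, the binding is empty and $F/|F|:X\to S^n$ is a covering, hence a diffeomorphism.

Suppose $m\le n$, and let $p$ be a critical point of $|F|$ on the open page over $\theta$. Then $F$ is not a submersion at $p$, so $p$ is critical for some $v\cdot F$ with $v\ne0$. Changing the sign of $v$ if necessary, $p$ is the unique maximum of $v\cdot F$, and $v\cdot F(p)>0$. On the page we have $v\cdot F=(v\cdot\theta)|F|$. So $p$ is the unique maximum of $|F|$ there.

Thus $|F|$ has at most one critical point on each open page. A non-empty page has positive dimension, so it cannot be a closed manifold, and the binding is non-empty. On each open page, $|F|$ tends to zero at infinity, and its gradient flow carries any compact set into a coordinate ball about the maximum.

The Brown–Stallings theorem [11] states that a manifold is diffeomorphic to Euclidean space if each of its compact subsets lies in an open set diffeomorphic to Euclidean space. So the open pages are Euclidean, and Lemma 3.2 gives (a). ∎

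## 4. Odd families can be straightened

The aim of this section is the following theorem.

**Theorem 4.1 (Odd families detect the Gromoll filtration).** *Let $k\ge1$ and $n\ge\max(3k+5,4k+1)$. If there is an odd map $S^k\to\mathcal H$, then $X\in\Gamma_k$.*

We shall deform the family into a book, one dimension at a time. "Near infinity" means outside a compact set. For families indexed by compact spaces, conditions imposed near infinity or near a binding are understood to hold uniformly. When necessary, we make families smooth in their parameters by a small perturbation.

Let $C(D^q)$ be the concordance group of the disc, regarded as the group of compactly supported diffeomorphisms of $[0,\infty)\times\mathbf R^q$. The stabilization map $C(D^q)\to C(D^{q+1})$ takes a concordance that is a product near the boundary and spins it through a half-plane about that boundary; see [6, §2.2]. Igusa's theorem [9] states that this map is $j$-connected if $q\ge\max(2j+7,3j+4)$. We need it in the following form, where $x'=(x_1,\dots,x_{j+1})$.

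**Lemma 4.2 (Diffeomorphisms can be made to preserve pages).** *Let $G$ be the group of compactly supported diffeomorphisms of $\{x_1\ge0\}\subset\mathbf R^n$. Let $A$ consist of those $\phi\in G$ for which $x'\circ\phi=\lambda x'$, with $\lambda$ smooth, positive, and equal to $1$ near $\{x'=0\}$. If $n\ge\max(3j+8,4j+5)$, then the pair $(G,A)$ is $j$-connected.*

**Proof.** For $0\le i\le j$, write $t=(x_1,\dots,x_{i+1})$, and let $z$ denote the remaining coordinates. Let $G_i\subset G$ consist of the maps of the form

$$\phi(t,z)=(\lambda(t,z)\,t,\ h(t,z))$$

with $\lambda$ smooth and positive. Then $A\subset G_j\subset\dots\subset G_0=G$. Let $G_i'\subset G_i$ consist of the maps that have the form $(t,h(z))$ near $t=0$.

The germs

$$\big((1-s+s\lambda(st,z))\,t,\ h(st,z)\big),\qquad 0\le s\le1,$$

join the germ of $\phi$ along $t=0$ to a germ of this product form. They are generated by vector fields that vanish on $t=0$ and are tangent to the pages $\{t\in[0,\infty)\theta\}$. Cutting off preserves both properties. Isotopy extension therefore shows that $G_i'\subset G_i$ is a weak equivalence. The same argument applies to $G_j'\subset A$.

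An element of $G_i'$ is a family of concordances of $D^{n-i-1}$, indexed by the directions $\theta$ in a hemisphere of $S^i$, which all agree with one product map near the boundary. Contracting the hemisphere to its centre deforms $G_i'$ onto the constant families. Hence restriction to the central page is a weak equivalence $G_i\to C(D^{n-i-1})$.

Evaluating on constant families shows that these equivalences turn the inclusion $G_i\subset G_{i-1}$ into the stabilization map. Since $n-j-1\ge\max(2j+7,3j+4)$, each of these inclusions is $j$-connected. ∎

Fix coordinates $\xi$ centred at a point $o\in X$, and put $V=X\setminus\{o\}$. The coordinates $x=\xi/|\xi|^2$ identify $V$ with $\mathbf R^n$ near infinity. Let $w$ be a unit vector, and let $D\subset V$ be a closed smooth domain that equals $\{w\cdot x\ge0\}$ near infinity. We use three terms.

- A *chart* for $D$ is a diffeomorphism from $D$ onto the half-space $\{w\cdot x\ge0\}\subset\mathbf R^n$ that equals $x$ near infinity.
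- A *height* on $D$ is a smooth non-negative function without critical points that vanishes exactly on $\partial D$ and equals $w\cdot x$ near infinity. Every chart $e$ gives a height $w\cdot e$.
- A *flat book over $S^j$* is a book $F:V\to\mathbf R^{j+1}$ that equals $x'$ near infinity, and each of whose pages is diffeomorphic to the corresponding page of $x':\mathbf R^n\to\mathbf R^{j+1}$ by a map equal to $x$ near infinity.

**Lemma 4.3 (Charts give a submersion).** *Let $n\ge\max(3j+8,4j+5)$, and let $F$ be a flat book over $S^j$. Suppose the domains $D_v=\{v\cdot F\ge0\}$, for $v\in S^j$, admit a continuous family of charts $e_v$. Then there is a submersion $u=\lambda F:V\to\mathbf R^{j+1}$, with $\lambda$ positive and equal to $1$ near infinity, such that the families $v\cdot e_v$ and $v\cdot u$ are homotopic through heights on the $D_v$.*

**Proof.** Call a chart $e$ for $D_v$ *adapted* if $x'\circ e$ is a smooth positive multiple of $F$ and equals $F$ near the binding.

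Adapted charts exist. To see this, choose a product neighbourhood of the binding that agrees with the coordinates near infinity. Choose a connection on the bundle of pages that is the product connection near the binding and near infinity. Identify $P_v$ with the standard page by a map that equals $x$ near infinity and is a product near the boundary. Extending this map by parallel transport along the geodesics issuing from $v$ gives an adapted chart.

The same connection lifts small rotations of $S^j$ to $V$. Consequently the charts and the adapted charts form a pair of bundles over $S^j$, with fibre the pair $(G,A)$. By Lemma 4.2, we may deform the section $(e_v)$ so that every $e_v$ is adapted.

Off the binding, let $\theta=F/|F|$. For $p\in D_v$ and $0\le s\le1$, let $\gamma$ be the unit vector in the direction $(1-s)v+s\theta(p)$. Then $p\in D_\gamma$, so we may define

$$u_{v,s}(p)=x'(e_\gamma(p)).$$

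This map equals $F$ near the binding and near infinity. In particular, it extends smoothly over the binding and is a submersion there. Elsewhere its direction is $\theta$, which is a submersion. Its length has no critical points on any open page, because $\gamma$ is constant on that page and $e_\gamma$ is an adapted chart. So $u_{v,s}$ is a submersion, and $v\cdot u_{v,s}$ is a height on $D_v$.

At $s=0$ this height is $v\cdot e_v$. At $s=1$ the map $u_{v,1}(p)=x'(e_{\theta(p)}(p))$ does not depend on $v$, and it defines the required $u$. ∎

**Proof of Theorem 4.1.** Let $(f_w)_{w\in S^k}$ be a smooth odd family in $\mathcal H$. Regard $S^k$ as the unit sphere of $\mathbf R^{k+1}\subset\mathbf R^n$, and note that $k\le n-2$.

*Step 1: normalization at $o$.* The zero sets of the $f_w$ form a bundle over $\mathbf{RP}^k$ with fibre $S^{n-1}$. This bundle has a section, and the resulting map $\mathbf{RP}^k\to X$ is null-homotopic. By isotopy extension, we may compose the $f_w$ with diffeomorphisms depending only on $\pm w$ so as to obtain $f_w(o)=0$.

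The odd map $w\mapsto df_w(o)\in\mathbf R^n\setminus\{0\}$ is homotopic through odd maps to the inclusion. Indeed, both are sections of a bundle over $\mathbf{RP}^k$ with $(n-2)$-connected fibre. Cover this homotopy by diffeomorphisms that fix $o$ and depend only on $\pm w$. We may then assume $df_w(o)=w\cdot d\xi$. An interpolation in a small ball, which is odd and $C^1$-small, now gives $f_w=w\cdot\xi$ near $o$.

Restrict to $V$, and multiply by a fixed positive function equal to $|\xi|^{-2}$ near $o$. The resulting odd family, still denoted $f_w$, equals $w\cdot x$ near infinity. Each domain $D_w=\{f_w\ge0\}$ is a disc with one boundary point removed. By the disc theorem, applied to a half-disc about that point, $D_w$ has a chart.

*Step 2: two bundles of functions.* Let $\mathcal E_w$ be the space of smooth functions on $V$ that equal $w\cdot x$ near infinity and have zero as a regular value. Let $\mathcal E_w^+$ consist of those $f\in\mathcal E_w$ that have no critical point in $\{f\ge0\}$. Both families of spaces form bundles over the sphere, since small rotations near infinity extend to diffeomorphisms of $V$.

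Our family is a section of $\mathcal E/\pm$ over $\mathbf{RP}^k$. A homotopy of this section over a projective subspace therefore extends over $\mathbf{RP}^k$. Such a homotopy moves each $D_w$ by a compactly supported isotopy, so the $D_w$ continue to have charts.

We claim that $\mathcal E^+_w$ is weakly contractible. Take a compact family in it, all of whose members equal $w\cdot x$ outside $K=V\setminus\{|x|>r\}$. For every $R>0$ there is a smooth compactly supported function $b\ge0$ such that

$$b=R\ \text{ on }K,\qquad |\nabla_x b|<1\ \text{ off }K. \tag{3}$$

If $f$ belongs to the family, then $f-sb\in\mathcal E_w^+$ for $0\le s\le1$. For large $R$, the functions $f-b$ are all negative on $K$ and all agree off $K$. Their convex hull then lies in $\mathcal E_w^+$, so the family contracts. The same subtraction, applied to any smooth extension of $w\cdot x$, shows that $\mathcal E_w^+$ is non-empty. This proves the claim.

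*Step 3: induction.* We show for $j=0,\dots,k$ that the family can be deformed so that $f_v=v\cdot F$ for all $v\in S^j$, where $F$ is a flat book over $S^j$. For $j=0$, take $F=f_{(1,0,\dots,0)}$.

Assume the assertion for some $j<k$. Then $n\ge\max(3j+8,4j+5)$. Let $\Omega$ be the closed upper hemisphere of $S^{j+1}$. Since $\Omega$ is contractible, the domains $D_w$ for $w\in\Omega$ admit a continuous family of charts $e_w$. Apply Lemma 4.3 on $\partial\Omega=S^j$ to obtain a submersion $u$.

The heights on the $D_w$ form a bundle over $\Omega$, with section $w\cdot e_w$. Extending the homotopy from Lemma 4.3 gives a section $h_w$ with $h_v=v\cdot u$ on $\partial\Omega$. Extend each $h_w$ to a function in $\mathcal E^+_w$ that is negative off $D_w$. The admissible extensions form a convex set, so this can be done continuously in $w$, and with $h_v=v\cdot u$ on all of $V$ for $v\in\partial\Omega$.

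We now construct the next book. Choose $K=V\setminus\{|x|>r\}$ so that $u=x'$ off $K$, and choose a smooth function $g$ equal to $x_{j+2}$ off $K$. With $b$ as in (3), put

$$F'=(u,\ g-b):V\to\mathbf R^{j+2}.$$

We claim that, for large $R$,

$$w\cdot F'\in\mathcal E_w^+\qquad\text{for all }w=(a,s)\in\Omega, \tag{4}$$

where $a\in\mathbf R^{j+1}$ and $s\ge0$. Off $K$ the gradient of $w\cdot F'$ is $w-s\nabla b$, which is non-zero. On $K$ there are constants $\delta,C>0$, independent of $R$, with $|d(a\cdot u)|\ge\delta|a|$ and $|u|,|g|,|dg|\le C$. At a critical point of $w\cdot F'$ in $K$ we must have $\delta|a|\le Cs$. So $s>0$, and

$$w\cdot F'\le s\,(C^2/\delta+C-R)<0$$

once $R$ is large. This proves (4), and shows that $F'$ is a book.

Take $R>\max(C,r)$ as well. The page of $F'$ over the north pole then misses $K$, and it coincides with the subset $\{x'=0,\ x_{j+2}\ge b\}$ of $\mathbf R^n$, where $b$ is extended by $R$ over the ball $|x|\le r$. Replacing $x_{j+2}$ by $x_{j+2}-b$ identifies this set with the standard page. Parallel transport over $S^{j+1}$ does the same for the other pages. So $F'$ is flat.

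Over $\Omega$, first deform $f_w$ linearly to $h_w$. This stays in $\mathcal E_w$, because both are defining functions for $D_w$. On $\partial\Omega$ the deformation is $v\cdot((1-t)F+tu)$, which is odd in $v$. Next, $h_w$ and $w\cdot F'$ are sections of $\mathcal E^+$ that agree on $\partial\Omega$. By Step 2 they are homotopic relative to $\partial\Omega$. Extend both deformations to $S^{j+1}$ by oddness, and then to $S^k$ by Step 2. This completes the induction.

We have obtained a flat book over $S^k$. Multiply it by a positive function equal to $|\xi|^2$ near $o$. The product equals $(\xi_1,\dots,\xi_{k+1})$ near $o$, so it extends to a book on $X$. Its open pages are unchanged, and hence are diffeomorphic to $\mathbf R^{n-k}$. Lemma 3.2 gives $X\in\Gamma_k$. ∎

**Corollary 4.4 (A converse to Weiss's inequality).** *If $k\ge1$ and $n\ge\max(3k+5,4k+1)$, then $X$ has Morse perfection at least $k-1$ if and only if $X\in\Gamma_k$.*

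**Proof.** The "if" direction is due to Weiss [15]. The other follows from Lemma 2.3 and Theorem 4.1. ∎

## 5. Optimal transportation from exotic spheres

We return to costs. Call a smooth cost *subtwisted to first order at $y\in Y$* if, for each non-zero $v\in T_yY$, the function $x\mapsto d_yc(x,y)v$ has exactly two critical points. This is the condition on (1), divided by the distance from $y_1$ to $y_2$, as both points tend to $y$.

It holds for every smooth subtwisted cost of the form $F(x)\cdot y$ or $|F(x)-y|^2$ with $Y$ open in $\mathbf R^m$. It also holds, at every $y$, for any smooth cost that remains subtwisted under all sufficiently small compactly supported smooth perturbations.

To see the latter, suppose $d_yc(\cdot,y)v$ had three critical points. Choose a function $\psi$ with non-degenerate critical points at all three, and a compactly supported function $\ell$ with $d\ell(v)=1$. For small $\epsilon\ne0$, the function $d_yc(\cdot,y)v+\epsilon\psi$ has three non-degenerate critical points. These persist in the difference quotients of $c+\epsilon\psi(x)\ell(y)$, so that cost is not subtwisted.

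**Theorem 5.1 (Subtwisted costs on homotopy spheres).** *Let $X$ be a homotopy sphere of dimension $n\ge7$, and let $2\le m\le n+1$.*

*If $X\in\Gamma_{m-1}$, then $X\times\mathbf R^m$ carries a smooth subtwisted cost of the form $F(x)\cdot y$.*

*Conversely, let $c\in C^1(X\times Y)$ be subtwisted, with $\dim Y=m$. Then $X\in\Gamma_{m-1}$, provided that at least one of the following holds:*

*(i) $n\ge\max(3m+2,4m-3)$;*

*(ii) $c$ is smooth and is subtwisted to first order at some point of $Y$.*

*In case (ii), if $m\ge n-2$, then $X$ is diffeomorphic to $S^n$.*

**Proof.** For the first assertion, take $F$ from Theorem 3.4. The functions (1) are then $(y_1-y_2)\cdot F$.

Under (i), Lemma 2.2 gives an odd map $S^{m-1}\to\mathcal H$, and Theorem 4.1 applies with $k=m-1$. Under (ii), apply Theorem 3.4 to $F=d_yc(\cdot,y):X\to T_y^*Y$. The last assertion follows from (2). ∎

Every submanifold of a target is a target. So if $X\in\Gamma_{m-1}$, the uniqueness theorem of [1] applies to transportation from $X$ to any closed manifold $Y\subset\mathbf R^m$, with the cost $F(x)\cdot y$. Lemma 2.2 and Theorem 4.1 also give a compact form of the equivalence: if $k\ge1$ and $n\ge\max(3k+5,4k+1)$, then $S^k$ is a target for $X$ exactly when $X\in\Gamma_k$.

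**Corollary 5.2 (Milnor spheres).** *Every homotopy sphere of dimension at least $7$ has $\mathbf R^3$ as a target. The Milnor sphere $\Sigma$ of dimension $4l-1\ge7$ has no target of dimension greater than three. In particular, no $C^1$ cost on $\Sigma\times\Sigma$ is subtwisted.*

**Proof.** The first assertion follows from Theorem 5.1, since $\Gamma_2=\Theta_n$. By Lemmas 2.2 and 2.3, a target of dimension at least four would give $\Sigma$ Morse perfection at least $2$. But Weiss proved that its Morse perfection is $1$; see [15, p. 390], or the restatement in [17, Proposition 5.1]. ∎

Weiss's theorem also shows that degenerate critical points cannot be avoided here. For a smooth subtwisted cost on $\Sigma\times\mathbf R^3$, the functions (1) are never all Morse.

When $n\ge14$ and $X\notin\Gamma_3$, we can list all the closed targets. In dimensions $4l-1\ge15$ this covers exactly half of $\Theta_{4l-1}$, including the Milnor sphere [14, Theorem 1.4].

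**Theorem 5.3 (Closed targets).** *Let $X$ be a homotopy sphere of dimension $n\ge14$ with $X\notin\Gamma_3$. A closed connected manifold is a target for $X$ if and only if it embeds in $\mathbf R^3$, that is, if and only if it is a point, a circle or an orientable surface.*

**Proof.** Submanifolds of $\mathbf R^3$ are targets by Corollary 5.2. A target of dimension at least four contains a four-dimensional one, which Theorem 5.1 excludes. It remains to exclude closed three-manifolds and closed non-orientable surfaces.

The space of embeddings $D^n\to X$ is equivalent to the frame bundle of $X$, and $\mathrm{Diff}(D^n)/O(n)\simeq C(D^{n-1})$. Passing from embeddings modulo $O(n)$ to their images therefore gives a homotopy fibre sequence

$$C(D^{n-1})\to X\to\mathcal H.$$

The group $C(D^{n-1})$ is connected [2]. In these dimensions its fundamental group has the stable value $\mathbf Z/2$; see [9], [12] and [14, Remark 2.5]. Hence $\mathcal H$ is simply connected and $\pi_2\mathcal H=\mathbf Z/2$.

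Consider the bundle $S^\infty\times_{\pm}\mathcal H\to\mathbf{RP}^\infty$. By Theorem 4.1 it has no section over $\mathbf{RP}^3$. Its primary obstruction is therefore the non-zero class $a^3\in H^3(\mathbf{RP}^\infty;\mathbf Z/2)$. By naturality, if a double cover $\tilde N\to N$ of a closed manifold admits an odd map $\tilde N\to\mathcal H$, then its class $a\in H^1(N;\mathbf Z/2)$ satisfies $a^3=0$.

Suppose $Y$ is a target of one of the two remaining kinds, and give it a Riemannian metric. Let $Z\subset Y$ be a point if $\dim Y=3$, and a one-sided circle if $Y$ is a non-orientable surface. For small $\epsilon$, the set

$$W=\{(z,y)\in Z\times Y:\ \mathrm{dist}(z,y)\ge\epsilon\}$$

is a compact three-manifold whose boundary is the unit sphere bundle of $TY|_Z$. Deform the inclusion $W\to Y\times Y\setminus\Delta$ so that on the boundary it becomes $v\mapsto(\exp(-\epsilon v),\exp(\epsilon v))$.

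Glue two copies of $W$ along their boundaries by $v\mapsto-v$. The resulting closed manifold $\tilde N$ has a free involution exchanging the copies, and it maps equivariantly to $Y\times Y\setminus\Delta$. By Lemma 2.2 it admits an odd map to $\mathcal H$. So $a^3=0$ on the quotient $N$.

On the other hand, $a$ is Poincaré dual in $N$ to the projective bundle $P(TY|_Z)$. Hence

$$a^3[N]=a^2[P(TY|_Z)].$$

If $Z$ is a point, this number is $a^2[\mathbf{RP}^2]=1$. If $Z$ is a one-sided circle, the projective bundle relation $a^2=w_1a$ shows that it equals $w_1(TY)[Z]=1$. Either case is a contradiction. ∎

We close with an example at the opposite extreme from the Milnor sphere.

**Example 5.4 (Exotic spheres with large targets).** For every $n\ge9$ with $n\equiv1,2\pmod 8$, Crowley, Schick and Steimle [4, Theorem 1.1] construct an exotic sphere in $\Gamma_{n-6}$. By Theorem 5.1 it carries a smooth subtwisted cost, linear in $y$, with target $\mathbf R^{n-5}$. So the threshold $n-2$ in that theorem cannot be lowered to $n-5$.

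For general $X$, we have not proved the converse in Theorem 5.1 when both (i) and (ii) fail. In particular, we do not know whether some exotic sphere $X$ carries a subtwisted cost on $X\times X$. Such a sphere would have to lie in $\Gamma_k$ for every $k$ with $n\ge\max(3k+5,4k+1)$. Such a cost, if smooth, would fail to be subtwisted to first order at every point, and arbitrarily small perturbations would destroy the subtwist condition.
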